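# Timed I/O Automata: How Many Locations Do Pruning and Quotient Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification theory of Goorden, Larsen, Legay, Lorber, Nyman and Wąsowski uses deterministic timed I/O automata whose guards and invariants are Boolean combinations of bounds on single clocks. We determine how many locations two of its operations need, with the axioms of the theory imposed on reachable states. Let $F(k)$ be the number of weak orders on $k$ elements.

Adversarial pruning of an automaton with $n$ locations and $k\ge3$ clocks needs exactly $nF(k)$ locations in the worst case. The quotient of $T$ by $S$, without auxiliary actions, needs between $n_Tn_SF(k)$ and $2n_Tn_SF(k)+2$ locations in the worst case, where $k\ge 3$ counts the clocks of $S$. Both lower bounds allow the result any number of clocks.

The quotient lower bound uses disjunctive invariants. It shows that the theorem identifying the syntactic and semantic quotients is false, and that no construction of polynomial size satisfies it. We also give a polynomial quotient that is dual to parallel composition, by using one auxiliary input that implementations do not observe.

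## 1 Introduction

Compositional design produces new specifications from old ones. A designer conjoins requirements, composes components, removes behaviour that cannot be implemented, and divides a global requirement by the parts already built. Each result is the input to a later step. It should therefore belong to the same formalism, and it should not be too large.

For real-time systems, David et al. [2] proposed such a calculus on timed I/O automata (TIOAs). Goorden et al. [1] revised it, supplied proofs, and admitted arbitrary Boolean formulas as invariants. Conjunction and parallel composition are product constructions. The quotient is a product with two further locations. Adversarial pruning, which removes the states that no implementation can use, is presented as a way to shrink a specification. Its result is said to be an automaton again, but no bound is given.

Pruning solves a timed safety game, and winning sets of such games are unions of clock regions [3, 4, 5]. Describing a region requires *diagonal* constraints such as $x-y<1$, which TIOAs lack. Bérard et al. [6] remove diagonal constraints by doubling the locations once for each constraint. Bouyer and Chevalier [7] show that an exponential increase is unavoidable, and later algorithms avoid the removal altogether [8].

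The results of [6, 7] are the closest to ours. They do not give the exact cost, and they concern automata that already contain diagonal constraints. Chatterjee and Prabhu [9] bound the memory of timed safety controllers, but their controllers may inspect the current region.

Our bounds are expressed by the *ordered Bell number* $F(k)$, which counts the weak orders on $k$ elements. Its first values are $1,3,13,75,541$, and $F(k)\sim k!/(2(\ln 2)^{k+1})$. Throughout, input-enabledness and independent progress are required of reachable states.

*Removing region tests.* An automaton that tests regions of $k$ clocks can be turned into a TIOA with $F(k)$ times as many locations, however large its constants are (Theorem 1). This gives the exact cost of removing diagonal constraints from timed automata with bounded clocks (Corollary 1).

*Adversarial pruning.* Every consistent specification automaton with $n$ locations and $k$ clocks has a pruning with $nF(k)$ locations. For all $n\ge1$ and $k\ge3$, no smaller bound holds (Theorem 2). The witnesses have polynomial size and use only conjunctive constraints. The lower bound applies to automata over the same alphabet, even if they add clocks or discard implementations.

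*Quotient.* The syntactic and semantic quotients are claimed in [1, Theorem 11] to be bisimilar after pruning. This fails for disjunctive invariants. If the divisor $S$ has $k\ge3$ clocks, an automaton with the claimed property can need $n_Tn_SF(k)$ locations. The same holds for any correct quotient without auxiliary actions (Theorem 3). For the latter, $2n_Tn_SF(k)+2$ locations always suffice (Theorem 4).

*A polynomial repair.* The construction in [1] adds one fresh input. If we give up bisimilarity and let this input probe the passage of time, then $n_Tn_S+2$ locations and polynomial size suffice for duality with parallel composition (Theorem 5).

*Structure of the paper.* Section 2 gives a small counterexample, and Section 3 fixes the definitions. Section 4 removes region tests. Sections 5 and 6 treat pruning and the quotient, and Section 7 lists what remains open. Three auxiliary proofs are in the appendix.

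## 2 Motivating Example

Let $S$ be a coffee machine with one location, one clock $x$, and invariant $x\le1\lor x\ge2$. It has a self-loop $\mathsf{cof}!$ that resets $x$. Let $T$ have one location, one output $\mathsf{pub}$, and no edges, so that $T$ forbids publishing. We look for a researcher $X$ with $S\parallel X\le T$.

An invariant must hold throughout a delay, so the machine never stays silent for three time units. A researcher who publishes only after three time units without coffee is therefore a solution. Accordingly, the semantic quotient [1, Definition 18] enters its universal state after a delay of 3, and then allows $\mathsf{pub}$.

The syntactic quotient [1, Definition 19] has only one $\mathsf{pub}$-edge out of its initial location. Its guard is the negated invariant $1<x<2$, so $\mathsf{pub}$ is disabled after a delay of 3. In both quotients every reachable state can delay forever, and pruning removes none of them. Hence the pruned quotients are not bisimilar, contrary to [1, Theorem 11].

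This instance is easy to mend, but consider the invariant $\neg(x=2\land y\le2)$. A delay from $(x,y)=(0.4,0.3)$ eventually violates it, while a delay from $(0.3,0.4)$ never does. No guard separates these two valuations, either now or after a long delay. The location has to remember the order of the clocks. The rest of the paper measures how much it has to remember.

## 3 Specifications and traces

We recall what we need from [1]. A *timed I/O transition system* is a deterministic transition system labelled by inputs, outputs and real delays. Zero delays are loops, and delays can be split and merged. It is a *specification* if every input is enabled in every state.

A state has *independent progress* if it allows every delay, or allows some delay followed by an output. A specification is *locally consistent* if all its states have independent progress. It is an *implementation* if, in addition, no state allows both an output and a positive delay.

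A *word* is a finite sequence of actions and delays, with adjacent delays merged. A prefix may end inside a delay. We write $\mathrm{Tr}(S)$ for the set of words that $S$ can perform. For specifications over the same alphabet, determinism and input-enabledness reduce refinement to trace inclusion:
$$S\le T\iff \mathrm{Tr}(S)\subseteq\mathrm{Tr}(T).$$
The set $\mathrm{mod}(S)$ consists of the implementations over the alphabet of $S$ that refine $S$. If it is nonempty, $S$ is *consistent*.

**Definition 1.** A *TIOA* has finitely many locations, clocks and edges. An edge carries an action, a guard and a set of clocks to reset. Guards and location invariants are Boolean combinations of *atoms* $x\prec c$, where $c\in\mathbb N$ and ${\prec}\in\{<,\le,=,\ge,>\}$.

A state is a pair $(l,v)$ with $v\models\mathrm{Inv}(l)$, and all clocks are zero in the initial state. A delay is possible if the invariant holds throughout it. An edge with reset set $r$ is *enabled* if $v$ satisfies its guard and the reset valuation $v[r]$ satisfies the target invariant. Simultaneously enabled edges with the same action must have the same resets and target.

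A TIOA is a *specification automaton* if its reachable part is a specification. It is *locally consistent* if its reachable part is. Some restriction of the state set is necessary here: [1, Definition 3] also counts pairs that violate their invariant, and these never have independent progress. Our upper bounds use the restriction to reachable states. For the lower bounds, it only enlarges the class of competing automata.

The next two lemmas are versions of [1, Theorems 1, 3, 4 and 5]. Appendix A.1 proves them in the form we use.

**Lemma 1.** *Every trace of a locally consistent specification is a trace of one of its implementations.*

So, for locally consistent $B$, the inclusion $\mathrm{mod}(B)\subseteq\mathrm{mod}(A)$ is equivalent to $\mathrm{Tr}(B)\subseteq\mathrm{Tr}(A)$.

For a set $Z$ of states, let $S|Z$ keep the action transitions within $Z$ and the delays that stay in $Z$ throughout. Call $Z$ *safe* if every state of $S|Z$ enables all inputs and has independent progress. Unions of safe sets are safe, so there is a greatest safe set $W$.

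**Lemma 2.** *A specification $S$ is consistent if and only if its initial state is in $W$. In that case $S|W$ is locally consistent and $\mathrm{mod}(S|W)=\mathrm{mod}(S)$.*

## 4 Removing region tests

Two valuations lie in the same *$N$-cell* if they satisfy the same atoms with constants at most $N$. Every union of $N$-cells is expressible as a guard.

Fix $M\ge1$ and a set $K$ of $k\ge1$ clocks. Write $v\approx_{K,M}v'$ if $v$ and $v'$ lie in the same $M$-cell and induce the same weak order on the fractional parts of those clocks of $K$ that are at most $M$. If $K$ contains all clocks, this is the region equivalence of [3].

**Definition 2.** A *$(K,M)$-automaton* is defined like a TIOA, except that its guards and invariants are arbitrary unions of $\approx_{K,M}$-classes.

**Theorem 1.** *For every $(K,M)$-automaton with $n$ locations there is a TIOA with the same clocks, at most $nF(k)$ locations, constants at most $2M$, and an isomorphic reachable part.*

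Storing the order of the fractional parts in the location does not suffice. That order rotates as time passes, while the location stays fixed. We store a label that is constant under delay and from which the visible integer parts recover the order.

**Lemma 3.** *There is a colouring $\chi$ of the valuations with at most $F(k)$ colours such that:*

1. *$\chi(v+d)=\chi(v)$ for all $d\ge0$;*
2. *if $v$ and $v'$ have the same colour and lie in the same $2M$-cell, then $v\approx_{K,M}v'$, and $\chi(v[r])=\chi(v'[r])$ for every reset set $r$.*

*Proof.* Fix a linear order on $K$. Given $\xi\in\mathbb R_{\ge0}^K$, partition $K$ into blocks $B_0,\dots,B_{m-1}$ of equal fractional part, listed by increasing fractional part. Put
$$\sigma(\xi)=\sum_{j<m}\lfloor \xi(\min B_j)\rfloor,\qquad \gamma(\xi)(x)=\bigl(j-\sigma(\xi)\bigr)\bmod m\quad\text{for }x\in B_j .$$
Then $\gamma(\xi)$ is a surjection from $K$ onto $\{0,\dots,m-1\}$. Over all $m$, there are exactly $F(k)$ such surjections. The map $\gamma$ has two properties.

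First, $\gamma(\xi+d)=\gamma(\xi)$. It suffices to check this for $d<1$. The blocks do not change. If the last $h$ blocks reach or pass an integer, then every block index grows by $h$ modulo $m$, and $\sigma$ grows by $h$.

Second, $\gamma(\xi)$ and the integer parts of $\xi$ determine the order of the fractional parts. Indeed, $\gamma(\xi)$ gives $m$ and the partition. The integer parts then give $\sigma(\xi)$, and hence the index of each block.

Guards cannot read large integer parts, so we truncate. Let $\mu(v)=\min_{x\in K}v(x)$, and define
$$\hat v(x)=\min\{v(x),\ \mu(v)+M\}\quad(x\in K),\qquad \chi(v)=\gamma(\hat v).$$
Truncation commutes with delay, which proves item 1.

Let $v,v'$ be as in item 2. If $\mu(v)>M$, there are no fractional parts to compare. Otherwise
$$\lfloor\hat v(x)\rfloor=\min\{\lfloor v(x)\rfloor,\ \lfloor\mu(v)\rfloor+M\}$$
is determined by the $2M$-cell. By the second property, $\hat v$ and $\hat v'$ have the same order of fractional parts. Truncation does not change clocks that are at most $M$, so $v\approx_{K,M}v'$.

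A reset disjoint from $K$ preserves the colour. For any other reset $r$, the truncation of $v[r]$ is $0$ on $r\cap K$ and $\min\{v(x),M\}$ on the remaining clocks of $K$. Its integer parts and the order of its fractional parts depend only on the $\approx_{K,M}$-class of $v$. The same then holds for the colour of $v[r]$. ∎

For vectors without ties, $\gamma$ is essentially the classical projection of the affine symmetric group onto the symmetric group.

*Proof of Theorem 1.* For a colour $c$ and a union of classes $G$, let $G^c$ be the union of the $2M$-cells that contain a valuation of $G$ with colour $c$. By Lemma 3, a valuation of colour $c$ lies in $G$ exactly when it lies in $G^c$.

Take locations $(l,c)$ with invariants $\mathrm{Inv}(l)^c$, and start in $(l_0,\chi(\mathbf 0))$. For each edge $(l,a,G,r,l')$, each colour $c$, and each $2M$-cell $\Gamma$ containing some $v\in G$ of colour $c$, add the edge
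$$\bigl((l,c),\ a,\ \Gamma,\ r,\ (l',\chi(v[r]))\bigr).$$
By Lemma 3, the target does not depend on the choice of $v$, and the map $(l,v)\mapsto((l,\chi(v)),v)$ preserves and reflects all delays and actions. It is therefore an isomorphism of reachable parts.

Whether a new edge is enabled depends only on the cell. Every cell used as a guard at $(l,c)$ contains a valuation of colour $c$, so determinism is inherited. ∎

All our lower bounds use the following words. Let action $r_h$ reset clock $x_h$. For a surjection $\pi:\{1,\dots,k\}\to\{0,\dots,m-1\}$ and $0<\varepsilon<1$, let $\mathrm{load}(\pi)$ be the word of duration $\varepsilon$ that performs $r_h$ at time $\varepsilon\pi(h)/k$. Simultaneous actions are ordered by index. After this word, the clocks differ by less than $\varepsilon$, and
$$x_i\ge x_j\iff\pi(i)\le\pi(j).$$

**Corollary 1.** *Consider a timed automaton, deterministic or not, with diagonal constraints, $n$ locations, $k$ clocks, and invariants that bound all clocks. Some diagonal-free automaton with $nF(k)$ locations has the same traces. For all $n,k\ge1$ this bound is optimal, even among nondeterministic automata with additional clocks.*

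*Proof.* For large $M$, all guards and invariants restricted to $[0,M]^k$ are unions of regions. The construction of Theorem 1 does not need determinism, so it gives the upper bound.

For the lower bound, take locations $0,\dots,n-1$ with invariant $\bigwedge_h x_h\le1$. Add the actions $r_h$ and an action $\mathsf{nxt}$ that cycles through the locations. At each location, add test loops with guards $x_i-x_j\ge0$ and $x_i-x_j>0$ for all $i,j$. Give every test loop its own action.

Follow $\mathsf{nxt}^{\ell}\,\mathrm{load}(\pi)$ immediately by all tests that succeed, and fix a run of an equivalent diagonal-free automaton on this trace. When loading ends, all its clocks lie in $(0,1)$. If the runs for two pairs $(\ell,\pi)$ share a location at that point, their sequences of tests can be exchanged. This forces the two pairs to be equal. ∎

## 5 Adversarial pruning

**Definition 3.** A *pruning* of a consistent specification automaton $A$ is a locally consistent specification automaton $B$ over the same alphabet with $\mathrm{mod}(B)=\mathrm{mod}(A)$.

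These are the properties that [1, Theorem 5] states for the pruned specification $A^\Delta$.

**Theorem 2.**

1. *Every consistent specification automaton with $n$ locations and $k\ge1$ clocks has a pruning with the same clocks and at most $nF(k)$ locations.*
2. *For all $n\ge1$ and $k\ge3$ there is a consistent specification automaton $A_{n,k}$ with $n$ locations, $k$ clocks, conjunctive guards and invariants, and size polynomial in $n$ and $k$, with the following property. Every locally consistent specification automaton $B$ over its alphabet with $\mathrm{mod}(B)\subseteq\mathrm{mod}(A_{n,k})$ has at least $nF(k)$ locations. This holds for any number of clocks in $B$, and even for real constants.*

We first show that additional clocks do not help to remember a loaded order. Given $B$, choose $0<\varepsilon<\theta<1$ such that no constant of $B$ lies in $\mathbb N+[\theta-\varepsilon,\theta]$. This is possible because $B$ has finitely many constants.

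**Lemma 4.** *Let $u$ and $u'$ be words of duration $\varepsilon$ that lead $B$ to the same location. Suppose that $uw$ and $u'w$ are traces of $B$, and that all actions of $w$, as well as its end, occur at absolute times in $\mathbb N+\theta$. Then $uw$ and $u'w$ lead to the same location, with the same edges enabled.*

*Proof.* Suppose the two runs have taken the same edges during $w$, up to a time $t\in\mathbb N+\theta$. A clock reset during $w$ has the same value in both runs. Any other clock lies in $[t-\varepsilon,t]$ in both runs, and this interval contains no constant of $B$. The valuations thus satisfy the same atoms of $B$, also after any reset. So they enable the same edges, and induction applies. ∎

We now define $A_{n,k}$. To the ordered pairs $p=(i,j)$ with $i\ne j$, assign distinct numbers $c_p\in\{10,20,\dots,10k(k-1)\}$. Let $y_p$ denote one of the clocks $x_1,\dots,x_k$ other than $x_i$ and $x_j$. Put $C=10k^2$ and
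$$\mathrm{Young}=\bigwedge_h x_h<1,\qquad \mathrm{Window}_p=\bigwedge_h c_p<x_h<c_p+1 .$$

The locations are $0,\dots,n-1$, the initial one is $0$, and each has invariant $\bigwedge_h x_h\le C$. Location $\ell$ has the following edges, for all $h$ and all $p=(i,j)$. Only $\mathsf{nxt}$ changes the location.

| Action | Guard | Effect |
|---|---|---|
| $r_h?$ | $\mathrm{Young}$ | reset $x_h$ |
| $\mathsf{nxt}?$ | true | move to $\ell+1\bmod n$ |
| $q_p?$ | $\mathrm{Window}_p$ | reset $y_p$ |
| $\mathsf{yes}_\ell!$ | $y_p=1$, all other clocks in $(c_p+1,c_p+2)$ | reset $y_p$ |
| $\mathsf{end}!$ | $y_p<1\land x_i=c_p+2\land x_j\le c_p+2$ | reset all |
| $\mathsf{end}!$ | $1<y_p<2\land x_j=c_p+2\land x_i<c_p+2$ | reset all |
| $\mathsf{end}!$ | $\bigwedge_h x_h\ge C-1$ | reset all |

An input whose guard fails is ignored, by one self-loop for each negated atom. The $\mathsf{yes}_\ell$-guards of different pairs are disjoint, so the automaton is deterministic.

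The input $q_p$ asks whether $x_i\ge x_j$. The next lemma says that only a truthful answer allows further progress.

**Lemma 5.** *Suppose $q_p$ resets $y_p$ in location $\ell$, and no input follows. Before the next $\mathsf{end}$, the only possible output is $\mathsf{yes}_\ell$, exactly one time unit after the query. The output $\mathsf{end}$ becomes enabled if and only if either $x_i\ge x_j$ and $\mathsf{yes}_\ell$ is taken, or $x_i<x_j$ and it is not taken.*

*Proof.* Until $\mathsf{end}$ occurs, all clocks other than $y_p$ exceed 10. Hence only $y_p$ can be reset, and it stays more than 10 below the others. The last guard in the table therefore never holds within the invariant.

A $\mathsf{yes}$-guard needs $y_p=1$. This happens one time unit after the query, when the guard for $p$ holds. If that edge is taken, it happens again one unit later. The other clocks are then in $(c_p+2,c_p+3)$, so no $\mathsf{yes}$-guard holds.

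Thus $y_p<2$ holds only within the first three time units, during which the other clocks are in $(c_p,c_p+4)$. This excludes the $\mathsf{end}$-guards of all other pairs.

Finally, $x_i$ and $x_j$ reach $c_p+2$ strictly between one and two time units after the query. At those moments $y_p<1$ if $\mathsf{yes}_\ell$ was taken, and $1<y_p<2$ otherwise. The two $\mathsf{end}$-guards for $p$ now give the claim. ∎

*Proof of Theorem 2.* (1) Let $M\ge1$ bound the constants of $A$, and let $K$ be its set of clocks. Region-equivalent states enable the same edges, with equivalent successors, and pass through the same sequence of regions under delay [3]. So the closure of a safe set under region equivalence is safe, and $W$ is a union of regions.

Replacing each $\mathrm{Inv}(l)$ by $\{v:(l,v)\in W\}$ gives a $(K,M)$-automaton with semantics $A|W$. Lemma 2 and Theorem 1 finish the argument.

(2) We first show that $A_{n,k}$ is consistent. Call a state *idle* if all clock differences are smaller than 1. Let $Z$ contain, in every location, the idle states and all states on truthful runs from a query to the next $\mathsf{end}$.

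From an idle state, each input leads to an idle state or starts such a run. An idle state can also wait until its largest clock is $C$ and then perform $\mathsf{end}$. On a truthful run, $y_p<2$ and the other clocks exceed 10. All inputs are then ignored except $\mathsf{nxt}$, which stays in $Z$. So $Z$ is safe, and Lemma 2 gives consistency.

Now let $B$ be as in the statement. By Lemma 1, $\mathrm{Tr}(B)\subseteq\mathrm{Tr}(A_{n,k})$. Put $u_{\ell,\pi}=\mathsf{nxt}^\ell\,\mathrm{load}(\pi)$. Let $w_p$ wait until time $c_p+\theta$, perform $q_p$, and wait one more unit.

The word $u_{\ell,\pi}w_p$ is a trace of $B$. Its actions are inputs, so only the delays need an argument. The automaton $A_{n,k}$ enables no output before the end of this word. Before the query, this is because the clocks are within $\varepsilon$ of each other and below $C-1$. After the query, it is Lemma 5. Hence $B$ cannot output earlier either, and independent progress forces it to allow each delay.

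By Lemma 5, an untruthful answer leads to a state of $A_{n,k}$ that can neither delay forever nor delay to an output. Since $B$ is locally consistent, none of its traces leads to such a state. If $\pi(i)>\pi(j)$, then $B$ must therefore disable $\mathsf{yes}_\ell$ after $u_{\ell,\pi}w_p$. If $\pi(i)\le\pi(j)$, then $B$ cannot delay there, so it must enable $\mathsf{yes}_\ell$. In summary, for every location $g$,
$$u_{\ell,\pi}\,w_p\,\mathsf{yes}_g\in\mathrm{Tr}(B)\iff g=\ell\ \text{ and }\ \pi(i)\le\pi(j).$$

The set of pairs $(g,p)$ satisfying the right-hand side is nonempty and determines $(\ell,\pi)$. By Lemma 4, the $nF(k)$ words $u_{\ell,\pi}$ lead $B$ to distinct locations. ∎

Admitting diagonal constraints would remove the need for new locations. An elementary example shows that it would still not make pruning polynomial.

**Proposition 1.** *For every $N\ge1$ there is a consistent specification automaton with four locations, two clocks and constants at most $2N$, all of whose prunings contain at least $N$ distinct constants. This holds even if they may use diagonal constraints and additional clocks.*

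*Proof.* The input $\mathsf{go}$ leads from $l_0$ to $l_1$ and resets $y$. It is ignored elsewhere. The output $a$, with guard $y=0$, leads from $l_1$ to $l_2$. Only $l_2$ has an invariant, namely $y\le2\land x\le2N$. It has an output loop with guard $y=2$ that resets $y$, and an output to $l_3$ with guard $y=0\land x=2N$.

The silent implementation shows consistency. The state $(l_2,\,x=t,\,y=0)$ lies in $W$ exactly when $t\in\{0,2,\dots,2N\}$. By Lemmas 1 and 2, a pruning allows every initial delay $t$, and allows $t\cdot\mathsf{go}\cdot a$ exactly for these values of $t$.

At both actions, every clock has value $0$ or $t$. An atom, diagonal or not, can thus change its truth value only where $t$ is the absolute value of its constant. Each of $2,4,\dots,2N$ must be such a value. ∎

## 6 Quotient

Let $S$ and $T$ be specification automata with disjoint clock sets and with $n_S$ and $n_T$ locations. Assume that no output of $S$ is an input of $T$. Following [1], the missing component has inputs and outputs
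$$I=\mathit{Act}_i^T\cup \mathit{Act}_o^S,\qquad O=(\mathit{Act}_o^T\setminus \mathit{Act}_o^S)\cup(\mathit{Act}_i^S\setminus \mathit{Act}_i^T).$$
Put $\Sigma=I\cup O$. We let $S$ and $T$ read all words over $\Sigma$ by treating letters outside their alphabets as self-loops. Call a word *bad* if it lies in $\mathrm{Tr}(S)\setminus\mathrm{Tr}(T)$.

Let $X$ be an implementation over $(I,O)$. The traces of $S\parallel X$ are $\mathrm{Tr}(S)\cap\mathrm{Tr}(X)$, and its inputs are those of $T$. Hence $S\parallel X\le T$ holds exactly when $X$ has no bad trace.

**Definition 4.** A *quotient automaton* for $(T,S)$ is a specification automaton $Q$, with outputs $O$ and inputs containing $I$, such that
$$X\le Q\iff S\parallel X\le T$$
for every implementation $X$ over $(I,O)$. It is *plain* if its inputs are exactly $I$.

This is the duality of [1, Theorem 10]. If $Q$ has additional inputs, then clause 2 of [1, Definition 6] applies. In that case $X\le Q$ means that every trace of $X$, with those inputs inserted at arbitrary moments, is a trace of $Q$.

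**Theorem 3.** *For all $n_S,n_T\ge1$ and $k\ge3$ there are locally consistent specification automata $S$ and $T$, of size polynomial in these parameters, with the following properties. The automaton $S$ has $n_S$ locations and $k$ clocks, and $T$ has $n_T$ locations and no clocks. A specification automaton $Q$, with any number of clocks, has at least $n_Tn_SF(k)$ locations if either*

- *(a) $Q$ is a plain quotient automaton for $(T,S)$; or*
- *(b) the alphabet of $Q$ contains $\Sigma$, and the pruned semantics of $Q$ is bisimilar to the pruned semantic quotient of $T$ by $S$, in the sense of [1, Theorem 11].*

*Proof.* We reuse the notation of Section 5. The automaton $S$ has locations $0,\dots,n_S-1$ and no inputs. It has the edges in the first three rows of the table, now as outputs, which are disabled when their guards fail. At location $\ell$ it also has an unguarded output loop $\mathsf{id}_\ell$ that resets all clocks. These loops make $S$ locally consistent. Every location has the invariant
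$$\bigwedge_{p=(i,j)}\neg\bigl(y_p<1\ \land\ x_i=c_p+1\ \land\ x_j\le c_p+1\bigr).$$

The automaton $T$ has locations $0,\dots,n_T-1$ and an input $\mathsf{step}$ that cycles through them. Its outputs are $b_0,\dots,b_{n_T-1}$. At location $g$, the output $b_g$ is disabled and the others are loops. Thus $O$ consists of the outputs $b_g$.

Let $G$ be the set of words over $\Sigma$ with no bad prefix. We claim that in both cases:

> (†) $G\subseteq\mathrm{Tr}(Q)$. Moreover, there is a set $Z$ of states of $Q$, closed under timed bisimilarity, such that for $w\in G$ and $b\in O$, the word $wb$ is in $G$ exactly when it leads $Q$ into $Z$.

Consider case (a). The automaton $T$ refuses no delay and no letter of $I$, so $G$ is closed under appending them. Taking the words of $G$ as states gives a locally consistent specification with trace set $G$. Its implementations are those without bad traces, which are exactly those of $Q$. Lemmas 1 and 2 give $G=\mathrm{Tr}(Q|W)$. The closure of a safe set under bisimilarity is safe, so we can take $Z=W$.

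Consider case (b). The semantic quotient runs $S$ and $T$ together, and becomes universal when $S$ refuses an output or a delay. Its error state is unreachable, because $S$ and $T$ share no output. Every reachable state can delay forever, so pruning leaves the reachable part unchanged. Its trace set is $G$.

By bisimilarity, $G$ is also the set of traces over $\Sigma$ of the pruned semantics of $Q$. Take for $Z$ the set $\mathrm{cons}$ of states retained by pruning in [1]. It is the greatest fixpoint of a monotone operator that preserves closure under bisimilarity, so it has this closure property too. This proves (†).

Choose $\varepsilon$ and $\theta$ for $Q$ as in Lemma 4. Let $D\ge1$ be an integer above all constants of $Q$. Suppose that two different words
$$u=\mathsf{step}^{g}\,\mathsf{nxt}^{\ell}\,\mathrm{load}(\pi),\qquad u'=\mathsf{step}^{g'}\,\mathsf{nxt}^{\ell'}\,\mathrm{load}(\pi'),$$
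with $g,g'<n_T$ and $\ell,\ell'<n_S$, lead $Q$ to the same location. We choose a continuation $w$ as follows.

- If $g\ne g'$, let $w$ wait until time $\theta+D$. Then $uw\in\mathrm{Tr}(S)$ and $u'wb_g\in\mathrm{Tr}(T)$.
- If $g=g'$ and $\ell\ne\ell'$, let $w$ perform $\mathsf{id}_\ell$ at time $\theta$ and then wait $D$. Then $uw\in\mathrm{Tr}(S)$ and $u'w\notin\mathrm{Tr}(S)$.
- Otherwise $\pi\ne\pi'$. After exchanging $u$ and $u'$ if necessary, pick $p=(i,j)$ with $\pi(i)>\pi(j)$ and $\pi'(i)\le\pi'(j)$. Let $w$ perform $q_p$ at time $c_p+\theta$ and then wait $D$.

In the third case, a violation of the invariant needs one clock below 1 and another equal to some $c_{p'}+1$. This is possible only in the first time unit after $q_p$, and only for $p'=p$. It happens exactly when $x_i\ge x_j$. So again $uw\in\mathrm{Tr}(S)$ and $u'w\notin\mathrm{Tr}(S)$.

In all three cases, $uw$ and $u'w$ contain no letter of $O$, so they belong to $G$. Also $uwb_g\notin G$ and $u'wb_g\in G$.

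By Lemma 4, $uw$ and $u'w$ lead $Q$ to the same location. After the final delay, all clocks exceed all constants of $Q$, so the two states are timed bisimilar. This contradicts (†). ∎

**Theorem 4.** *If $S$ has $k\ge1$ clocks, then $(T,S)$ has a plain quotient automaton with at most $2n_Tn_SF(k)+2$ locations.*

The quotient must know whether the invariant of $S$ has failed at some moment since the last action. We record the start of the current delay in additional clocks. For long delays we keep one bit in the location.

Let $K$ be the set of clocks of $S$, and let $M\ge1$ bound the constants of $S$ and $T$. A *threshold* is an atom $x\ge c$ or $x>c$ with $x\in K$ and $1\le c\le M$.

We define an intermediate automaton $Q_0$. It has the clocks of $S$ and $T$, a clock $z$, and a clock $t_\alpha$ for each threshold $\alpha$. Its locations are the triples $\lambda=(l_T,l_S,\beta)$ with $\beta\in\{0,1\}$, together with two locations taken from [1]:

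- the universal location $l_u$, which allows all actions and delays;
- the error location $l_e$, which has invariant $z\le0$ and only input loops.

A *joint step* on $a$ takes enabled $a$-edges of $S$ and $T$ together. It also resets $z$, and it resets each $t_\alpha$ whose threshold holds after the resets of $S$. It sets $\beta=1$ exactly when $S$ cannot delay forever from its new state. The initial value of $\beta$ is chosen by the same rule.

Call a threshold $\alpha$ on $x$ *marked* in $v$ if $v(x)>2M$ or $\lfloor v(t_\alpha)\rfloor<\lfloor v(x)\rfloor$. Let $D_\lambda$ be the set of valuations $v$ for which one of the following holds:

- $v(z)>M$ and $\beta=1$;
- $v(z)\le M$, and for some $s\in[0,M]$ the vector $(v(x)-s)_{x\in K}$ has positive coordinates, satisfies all thresholds marked in $v$, and violates $\mathrm{Inv}(l_S)$.

The invariant of $\lambda$ is $\mathrm{Inv}(l_T)\cup D_\lambda$. On $a\in\Sigma$, the first applicable rule is used:

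1. If $v\in D_\lambda$, or $S$ has no enabled $a$-edge, go to $l_u$.
2. If $T$ has no enabled $a$-edge, reset $z$ and go to $l_e$.
3. Otherwise take a joint step.

**Lemma 6.** *The set $D_\lambda$ is a union of $\approx_{K,2M}$-classes. Suppose a run enters $\lambda$ with valuation $v_0$, initially or by a joint step. Then $v_0+d\in D_\lambda$ if and only if $S$ cannot delay $d$ from $(l_S,v_0|_K)$.*

The proof is in Appendix A.2.

*Proof of Theorem 4.* While the word read is a trace of both $S$ and $T$, the automaton $Q_0$ holds their two states. By Lemma 6, its valuation is then outside $D_\lambda$. Extend such a word by one action or delay, so that it is no longer a trace of both.

Suppose first that the extended word is bad. If the step is an action, it leads to $l_e$. If it is a delay, then it avoids $D_\lambda$ and violates $\mathrm{Inv}(l_T)$, so $Q_0$ refuses it.

Suppose next that the extended word has no bad prefix. Then it is not a trace of $S$. If the step is an action, it leads to $l_u$. If it is a delay, then each of its points either lies in $D_\lambda$, or is reached by $S$ and hence by $T$. So $Q_0$ allows the delay and ends in $D_\lambda$. From there, further delays stay in $D_\lambda$, and all actions lead to $l_u$.

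It follows that every word without a bad prefix is a trace of $Q_0$. Hence every implementation without bad traces refines $Q_0$.

Conversely, let $X$ have a bad trace, and take one with the fewest steps. Then $Q_0$ refuses it or reaches $l_e$. In the second case, independent progress lets $X$ continue with an output or a positive delay, and $l_e$ allows neither. So $X\not\le Q_0$.

The resets and the new bit of a joint step depend only on the $\approx_{K,2M}$-class. Together with Lemma 6, this makes $Q_0$ a $(K,2M)$-automaton. Apply Theorem 1, and then replace all copies of $l_u$ and $l_e$ by the two original locations. The traces are unchanged. ∎

Both parts of Theorem 3 force $Q$ to be correct on words that contain no auxiliary input. Definition 4 in general does not: it suffices that *some* insertion of auxiliary inputs exposes each bad trace. We can therefore ask the environment to report every moment at which a clock of $S$ takes an integer value. Clemente, Lasota and Piórkowski [10] use reports of this kind in timed synthesis games.

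**Theorem 5.** *If $S$ has $k$ clocks, then $(T,S)$ has a quotient automaton with $n_Tn_S+2$ locations, one auxiliary input, and $k+1$ additional clocks. It can be constructed in polynomial time.*

*Proof.* Let $\tau$ be the new input, which $S$ and $T$ treat as a self-loop. Add a clock $z$, and a clock $f_x$ for each clock $x$ of $S$. The locations of $Q$ are the pairs $(l_T,l_S)$, with invariant true, together with $l_u$ and $l_e$ as above.

Obtain $\mathrm{Inv}^-(l_S)$ from $\mathrm{Inv}(l_S)$ by three substitutions: replace $x<c$ by $x\le c$, replace $x\ge c$ by $x>c$, and replace $x=c$ by false. At the end of a positive delay, this formula says that the invariant held at all sufficiently close earlier moments. Put
$$\mathrm{ok}=\bigwedge_x f_x\le1\ \land\ \mathrm{Inv}(l_S)\ \land\ \bigl(z=0\lor\mathrm{Inv}^-(l_S)\bigr).$$

At $(l_T,l_S)$, on $a\in\Sigma\cup\{\tau\}$, the first applicable rule is used:

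1. If $\mathrm{ok}$ fails, or $S$ has no enabled $a$-edge, go to $l_u$.
2. If $\mathrm{Inv}(l_T)$ fails, or $T$ has no enabled $a$-edge, reset $z$ and go to $l_e$.
3. Otherwise take the two edges together. Reset $z$, and reset $f_x$ whenever $x$ is reset. If $a=\tau$, also reset the first $f_x$ that equals 1, if there is one.

These rules need polynomially many edges, with guards of polynomial size. Outside $l_e$, the automaton refuses nothing. As long as the run stays in pair locations, each difference $x-f_x$ is an integer.

Suppose a word enters $l_e$ with its last action, and let $w$ be this word with all $\tau$ erased. We show that $w$ is bad. Rule 1 was never used, so $\mathrm{ok}$ held at every action.

Consider a positive delay that precedes an action. At its end every $f_x$ is at most 1, so no clock of $S$ is an integer strictly inside the delay. The invariant of $S$ thus has a constant truth value there, and $\mathrm{Inv}^-$ shows that this value is true. The invariant also holds at both endpoints. Hence $w\in\mathrm{Tr}(S)$.

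If $w$ were also a trace of $T$, rule 2 would not have applied. So $w$ is bad. Therefore an implementation without bad traces never drives $Q$ into $l_e$, however $\tau$ is inserted, and it refines $Q$.

Conversely, let $X$ have a bad trace, and take one with the fewest steps. If its last step is a delay, cut that delay at a point that violates the invariant of $T$, and append $\tau$. Whenever some clocks $f_x$ reach 1, insert enough copies of $\tau$ to reset them all. Each $f_x$ reaches 1 at most once per time unit, so finitely many insertions suffice.

The original word is a trace of $S$, and no $f_x$ exceeds 1. So rule 1 never applies, and rule 2 applies at the last action at the latest. By independent progress, $X$ can then perform an output or a positive delay, which $l_e$ refuses. Hence $X\not\le Q$. ∎

## 7 Concluding Remarks

In the syntax of [1], the worst-case cost of adversarial pruning is exactly a factor $F(k)$ in locations for $k\ge3$. Plain quotients cost the same, up to a factor of two and two extra locations. The bisimilarity claimed in [1, Theorem 11] cannot be restored at polynomial cost, whereas duality with parallel composition can. Our quotient counterexamples use disjunctive invariants, and they say nothing against the construction of [1] for conjunctive ones.

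We have not closed the factor of two between Theorems 3 and 4, nor settled the exact cost of pruning for two clocks. It also remains open what pruning costs if independent progress is required of every state that satisfies its invariant, whether reachable or not.

## Appendix A. Proofs

### A.1 Omitted proofs of Section 3

*Proof of Lemma 1.* Let $w=d_0a_1d_1\cdots a_md_m$ be a trace of $S$. Call a trace an *entry* if it is empty or ends in an action. By independent progress, each entry $h$ has a *plan*. This is either $\infty$, when all delays are possible after $h$, or a pair $(d,o)$ with $o$ an output and $h\,d\,o\in\mathrm{Tr}(S)$.

For the entries $h=d_0a_1\cdots a_j$ of $w$, including the empty one for $j=0$, choose the plan as follows. If $j<m$ and $a_{j+1}$ is an output, take $(d_j,a_{j+1})$. Otherwise, apply independent progress after $h\,d_j$ to obtain a plan with delay at least $d_j$. Choose all other plans arbitrarily.

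The implementation has states $(h,t)$, where $t$ is at most the planned delay of $h$. Delays increase $t$, and an input $i$ leads to $(h\,t\,i,0)$. The only output is the planned one. It is enabled only at the planned time and leads to $(h\,t\,o,0)$. This system is an implementation, its traces are traces of $S$, and it performs $w$. ∎

*Proof of Lemma 2.* Let $P\in\mathrm{mod}(S)$, and let $Z$ be the set of states of $S$ reached by traces of $P$. These traces are closed under prefixes and under appending inputs. Each of them can be extended by all delays, or by a delay and an output.

So $Z$ is safe. Hence the initial state is in $W$, and $\mathrm{Tr}(P)\subseteq\mathrm{Tr}(S|W)$.

Conversely, if the initial state is in $W$, then $S|W$ is a locally consistent specification that refines $S$. It has an implementation by Lemma 1. ∎

### A.2 Omitted proofs of Section 6

*Proof of Lemma 6.* Let $v\approx_{K,2M}v'$. The two valuations have the same marked thresholds and agree on $z\le M$. There is an increasing bijection $h$ of $\mathbb R$ with $h(0)=0$ and $h(t+1)=h(t)+1$, such that $h(v(x))=v'(x)$ for all $x\in K$ with $v(x)\le2M$.

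Let $s\in[0,M]$, so that $h(s)\in[0,M]$. The numbers $v(x)-s$ and $v'(x)-h(s)$ compare in the same way with every integer $c\in[0,M]$. If $v(x)\le2M$, this follows from $h(v(x)-c)=v'(x)-c$. Otherwise both numbers exceed $M$. So $s$ is a witness for $v$ exactly when $h(s)$ is a witness for $v'$. This proves the first assertion.

Now let $v=v_0+d$, so that $v(z)=d$. If $d>M$, all clocks of $S$ exceed $M$, and the truth value of its invariant no longer changes. Then $S$ can delay $d$ exactly when it can delay forever, that is, when $\beta=0$.

Suppose $d\le M$. We claim that a threshold $\alpha$ on $x$ is marked in $v$ exactly when it holds in $v_0$.

- If $\alpha$ holds in $v_0$, then $t_\alpha$ was just reset. So $v(x)-v(t_\alpha)=v_0(x)\ge1$, and $\alpha$ is marked.
- If $\alpha$ fails in $v_0$, then $v(x)\le2M$. Moreover, $\alpha$ has been false ever since the last reset of $x$, or since the start if there was none. So $t_\alpha$ has not been reset in that period, and $v(t_\alpha)\ge v(x)$. Hence $\alpha$ is not marked.

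If $S$ cannot delay $d$, then $v_0+d'$ violates its invariant for some $0<d'\le d$. Thresholds remain true under delay, so $s=d-d'$ witnesses $v\in D_\lambda$.

Conversely, let $s$ be a witness and put $\xi=(v(x)-s)_{x\in K}$. If $s\le d$, then $\xi$ is a point of the delay, so $S$ cannot delay $d$. If $s>d$, then $0<\xi(x)<v_0(x)$ for all $x\in K$, and $\xi$ satisfies every threshold that $v_0$ does. Thus $\xi$ and $v_0|_K$ lie in the same $M$-cell. This is impossible, because $v_0$ satisfies $\mathrm{Inv}(l_S)$ and $\xi$ does not. ∎
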